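# Distributed robust estimation over noisy two-way networks with a logarithmic level of $H_\infty$ consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the best level of $H_\infty$ consensus grows with the number $N$ of observers, when the observers exchange their full state estimates over links with $L_2$ noise. Suppose the links are two-way, the graph has maximum degree $d$ and stays connected under Markovian switching, and the plant is mean-square detectable from the pooled measurements. We construct linear periodic observers with level $O(\sqrt d\log N)$ when the network state is broadcast. If every failed link has a detour of length at most $\Delta$, local information suffices for the level $c(d,\Delta)\log N$. The constants do not depend on the plant, the sensors or the switching rates, but the observers need large memory and bandwidth. Lower bounds are proved for an unstable scalar plant with one sensor. On some cubic graphs, linear observers need a level of order $\log N$, so this order is optimal for them, and Lipschitz nonlinear observers need order $\sqrt{\log N}$. On a ring, internally stable linear time-invariant observers of any finite order need order $N^{1/3}$. One-way links can force order $N$.

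*Key words:* Large-scale systems, distributed robust estimation, $H_\infty$ consensus, performance limitations, dissipativity.

## 1 Introduction

Observers in a sensor network exchange estimates in order to agree, but every exchange also brings in communication noise. The $H_\infty$ consensus level, introduced in [2], is the worst-case gain from the disturbances to the disagreement between neighbours. Ugrinovskii [1] considered this index for networks with noisy links and Markovian switching topology. He obtained sufficient conditions for a given level to be attainable. They are LMIs when the network state is broadcast, and rank-constrained LMIs when each node knows only its own links and sensors.

These conditions do not tell how small the level can be, or how it grows with the network. The existence of convergent distributed observers is studied in [3,4,5], and gain design under $H_\infty$ specifications in [6]. Work on large networks mostly concerns prescribed classes of time-invariant feedback, whose performance or stability can degrade severely with size [7,8,9]. Scaling laws for averaging under random noise are given in [10,11]. To our knowledge, the growth of the optimal $H_\infty$ consensus level has not been determined.

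The objective of this paper is to determine it for linear observers, in the worst case over two-way networks of bounded degree. The answer is $\Theta(\log N)$. Our main contribution is an observer which attains this order on every such connected network, for every plant that is detectable from the pooled measurements. Each node transmits only its own full estimate, and there is no noiseless side channel. The bound survives Markovian switching between connected graphs if the network state is broadcast. It holds under the local information constraint of [1] if failed links have short detours. Links may depend on each other arbitrarily. Unlike those in [1], our filters use a common clock and remember the current period.

The main difficulty is that noise accumulates when information is relayed, while any signal strong enough to overcome the noise creates disagreement. A signal shared by many adjacent nodes creates little disagreement, but keeping those nodes together requires communication in turn. We break this circle by induction on a spatial scale. Channels of shorter range hold a group of nodes on a prescribed profile, and the amplitude of the profile carries a message over a longer range. As in [1], the analysis adds dissipation inequalities of subsystems. Here they are balanced so that the noise gain does not increase from one scale to the next.

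Several ingredients have precedents. Time variation is a classical way to overcome decentralization constraints [13]. Our profile is the geometric mean of two Green functions, a device from the theory of Hardy inequalities [14,15], and its cost is bounded through the Green distance of [16]. The closest analogue of our result that we know is the logarithmic local skew in clock synchronization [12]. That result concerns a maximum norm and bounded clock rates, and its methods are different.

Our second contribution is a set of lower bounds, for an unstable scalar plant with one sensor. They show that the logarithm cannot be removed for linear observers, that time-invariant observers such as those of [1] can be polynomially worse, and that two-way links are needed. The logarithmic bound combines a covering argument in the style of [17] with localization on a tree, which is used for graphs of large girth in [18].

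Section 2 formulates the problem. Section 3 studies an auxiliary transmission problem, which is used in Section 4 to prove the main result. Section 5 gives the lower bounds, and Section 6 an example.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_2$ is the $L_2[0,\infty)$ norm, $'$ denotes transposition, and $\mathbf 1$ is the vector of ones. Logarithms are natural unless a base is shown. For a function $f$ on an undirected graph with Laplacian $\mathcal L$, we write $\mathcal E(f)=f'\mathcal Lf=\sum_{\{i,j\}}(f_i-f_j)^2$, where the sum is over edges.

## 2 Problem formulation

### 2.1 Two-way networks with Markovian switching

Let $\mathbf G$ be an undirected graph on $\mathbf V=\{1,\dots,N\}$, $N\ge2$, with maximum degree $d$. The global state $\eta(t)\in\{1,\dots,M\}$ is a right-continuous Markov chain with respect to a filtration $\{\mathcal F_t\}$, with transition rates $\lambda_{kl}$. In state $k$ the working links form a spanning subgraph $\mathbf G^k$ of $\mathbf G$, in which node $i$ has the neighbourhood $\mathbf V_i^k$.

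As in [1], the local state $\eta_i=\Phi_i(\eta)$ specifies the neighbourhood and the measurement matrices of node $i$, and the map $(\Phi_1,\dots,\Phi_N)$ is one-to-one. A fixed network is the case $M=1$.

**Assumption 1.** Every graph $\mathbf G^k$ is connected.

### 2.2 Observers and their level of $H_\infty$ consensus

The plant, the measurements and the received signals are

$$\dot x=Ax+B\xi,\qquad x(0)=x_0\in\mathbf R^n,$$

$$y_i=C_i^{\eta}x+D_i^{\eta}\xi+\bar D_i^{\eta}\xi_i,\qquad v_{ij}=\hat x_j+w_{ij},\quad j\in\mathbf V_i^{\eta}. \tag{1}$$

Here $\hat x_j$ is the estimate at node $j$. The disturbances $\xi,\xi_i\in L_2$ are deterministic. The link noises $w_{ij}$ are progressively measurable, and

$$W^2\triangleq\mathsf E\int_0^\infty\sum_i\sum_{j\in\mathbf V_i^{\eta}}\|w_{ij}\|^2dt<\infty .$$

No relation between $w_{ij}$ and $w_{ji}$ is assumed. Let $C^k$ be the matrix obtained by stacking $C_1^k,\dots,C_N^k$.

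**Assumption 2.** The plant is mean-square detectable from the pooled measurements. That is, there exist $L^k=[L_1^k\ \cdots\ L_N^k]$ and $Y^k>0$ such that, for all $k$,

$$(A-L^kC^k)'Y^k+Y^k(A-L^kC^k)+\sum_l\lambda_{kl}Y^l<0. \tag{2}$$

**Definition 1.** An *observer network* consists of filters $\hat x_i=\mathcal O_i(u_i)$, where $u_i$ collects $y_i$ and the received signals $v_{ij}$. The filters may depend causally on $\eta$. For each path of $\eta$ we require $\mathcal O_i(0)=0$ and, for every $T$ and some $K_T$,

$$\|\mathcal O_i(u)(t)-\mathcal O_i(\bar u)(t)\|\le K_T\int_0^t\|u-\bar u\|\,ds,\qquad t\le T. \tag{3}$$

The network is *linear* if each $\mathcal O_i$ is linear. It is *local* if $\mathcal O_i$ depends on $\eta$ only through $\eta_i$.

Condition (3) makes the interconnection well posed. It holds for the observers of [1], for linear filters of any order with bounded coefficients, and for globally Lipschitz state-space filters at rest at the origin, in each case without direct feedthrough.

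Let $\nabla_kf$ be the list of differences $f_j-f_i$ over all $i$ and $j\in\mathbf V_i^k$. The disagreement function of [1] is $\Psi^k(\hat x)=\|\nabla_k\hat x\|^2/N$.

**Definition 2** (cf. [1]). An observer network *attains the level* $\gamma$ if the following hold for every value of $\eta(0)$.

(i) Without disturbances, $\mathsf E\|x(t)-\hat x_i(t)\|^2$ decays exponentially.

(ii) For some $P>0$, all $x_0$ and all disturbances,

$$\mathsf E\int_0^\infty\Psi^{\eta}(\hat x)\,dt\le\gamma^2\Big(x_0'Px_0+\|\xi\|_2^2+\frac1N\sum_i\|\xi_i\|_2^2+\frac{W^2}{N}\Big). \tag{4}$$

(iii) For all $x_0$ and all disturbances, $\mathsf E\|x-\hat x_i\|_2^2<\infty$, and $x(t)-\hat x_i(t)\to0$ with probability 1.

## 3 An auxiliary transmission problem

In this section $\mathbf G$ is fixed and connected, and there is no plant.

A *protocol* is a finite sequence of rounds. In round $t$, node $i$ emits a number $X_i^t$ and receives $X_j^t+w_{ij}^t$ from each neighbour $j$. The emissions and outputs of a node are linear functions of its inputs and of what it has received earlier. The *cost* of the protocol is the disagreement it creates,

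$$J=\sum_t\mathcal E(X^t).$$

We write $\|w\|^2$ for the sum of all $(w_{ij}^t)^2$, and fix

$$\Gamma\triangleq32000\sqrt d\,\log N .$$

**Definition 3.** A *$\rho$-channel* from $a$ to $b$ is a protocol with one input $s\in\mathbf R$ at node $a$ and one output $s+\nu$ at node $b$ such that, for all $s$ and $w$,

$$J+\nu^2\le\rho^2s^2+\Gamma^2\|w\|^2 .$$

For $a=b$ the empty protocol is such a channel. To use a protocol *at scale* $\kappa>0$ means to multiply its input by $\kappa$ and divide its output by $\kappa$. This multiplies the coefficients of $\nu^2$ and $s^2$ by $\kappa^2$. A $\rho$-channel used at scale $\kappa$ therefore satisfies

$$J+\kappa^2\nu^2\le\kappa^2\rho^2s^2+\Gamma^2\|w\|^2. \tag{5}$$

**Theorem 1.** *For every $\rho>0$ and any two nodes $a,b$ of a connected undirected graph, there is a $\rho$-channel from $a$ to $b$.*

The proof is in the Appendix. The essential point is that $\Gamma$ depends neither on $\rho$ nor on the distance between the nodes.

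By a *linear algorithm* we mean a finite list of instructions, each of which is a linear operation at one node or the transfer of a number between two arbitrary nodes. The coefficients of the local operations may range over a finite set.

**Corollary 1.** *For every linear algorithm and every $\varepsilon>0$, the transfers can be replaced with protocols so that*

$$J+\varepsilon^{-2}\|\nu\|^2\le\varepsilon^2\|s\|^2+\Gamma^2\|w\|^2, \tag{6}$$

*where $s$ is the vector of inputs and $\nu$ is the error in the outputs.*

*Proof.* Let $\bar s$ be the vector of transferred numbers and $\bar\nu$ the vector of transfer errors. For a constant $K$ depending only on the algorithm,

$$\|\bar s\|^2\le K(\|s\|^2+\|\bar\nu\|^2),\qquad\|\nu\|^2\le K\|\bar\nu\|^2 .$$

Use $\rho$-channels at scale $\kappa$, where $\kappa^2=2K\varepsilon^{-2}$ and $K\rho^2\le\min(1/2,\varepsilon^2/\kappa^2)$. Adding the inequalities (5) gives (6). $\Box$

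## 4 The main result

**Theorem 2.** *Let Assumptions 1 and 2 hold for the two-way network (1).*

*(a) If $\eta$ is available at every node, a linear observer network attains the level $c\sqrt d\log N$, where $c$ is an absolute constant.*

*(b) Suppose that, for every $k$, the ends of each edge of $\mathbf G$ are at distance at most $\Delta$ in $\mathbf G^k$. Then a local linear observer network attains the level $c(d,\Delta)\log N$, where the constant depends only on $d$ and $\Delta$.*

*In both cases each filter stores finitely many numbers and operates periodically.*

*Proof.* We choose a period $h$ first, and then the parameter $\varepsilon$ of Corollary 1. Constants may change from line to line, under the following conventions:

- $c$ is absolute in case (a), and depends only on $d,\Delta$ in case (b);
- $K_0$ is independent of $h$ and $\varepsilon$;
- $K$ is independent of $\varepsilon$.

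Put $t_p=ph$ and $q=\max_k|\lambda_{kk}|$. Let $\chi_p$ be the indicator of a jump of $\eta$ in $(t_p,t_{p+1}]$, so that $\mathsf E[\chi_p\mid\mathcal F_{t_p}]\le qh$. Let $W_p^2$ be the noise energy on the working links during this period. We take $h$ so small that $\|e^{At}\|\le2$ for $|t|\le h$.

*Step 1: the observer.* Node $i$ keeps a prediction $z_i(t)=e^{A(t-t_p)}z_i[p]$ on $[t_p,t_{p+1})$, with $z_i[0]=0$. In the first half of the period it sets $\hat x_i=z_i$ and computes

$$m_{ij}=\frac2h\int_{t_p}^{t_p+h/2}e^{-A(t-t_p)}(v_{ij}-z_i)\,dt,\qquad \iota_i=\frac2h\int_{t_p}^{t_p+h/2}(y_i-C_i^{\eta}z_i)\,dt .$$

It puts $m_{ij}=0$ unless the link works throughout this half. Write $s[p]=(m,\iota)$ and $k=\eta(t_p)$. Let $\delta=(\delta_i)$ minimize $\|m-\nabla_k\delta\|$ subject to $\delta_1=0$, with $m$ restricted to the links of $\mathbf G^k$.

In the second half, the network computes the corrections in the update

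$$z_i[p+1]=e^{Ah}(z_i[p]-\delta_i)+h\sum_lL_l^k\iota_l+\nu_i[p]. \tag{7}$$

Here $\nu[p]$ is the error of the computation. The corrections are the outputs of a linear algorithm with input $s[p]$: the inputs are gathered at node 1, and the results are distributed.

In case (b), node 1 does not know $k$. It computes the results for every global state $l$ and passes this list through all the nodes. Node $i$ replaces entry $l$ with zero if $\Phi_i(l)\ne\eta_i(t_p)$. Only entry $k$ survives, so the sum of the entries is the required result. This linear algorithm uses only local information.

We implement the algorithm by Corollary 1, on $\mathbf G^k$ in case (a) and on $\mathbf G$ in case (b).

*Step 2: carrying the protocol on the estimates.* Divide the second half of the period into finitely many slots. On each slot fix a bounded $\mathbf R^n$-valued pulse $\psi$ of unit $L_2$ norm which is orthogonal to all functions $e^{At}z$, $z\in\mathbf R^n$. To emit $X_i$, node $i$ sets

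$$\hat x_i=z_i+X_i\psi .$$

If the link from $j$ works throughout the slot, node $i$ obtains $\int\psi'v_{ij}=X_j+\int\psi'w_{ij}$. The square of the last term is at most the energy of $w_{ij}$ in the slot. Otherwise we say that node $i$ receives nothing from $j$.

Let $J_p$ be the total cost of the slots of period $p$, measured on $\mathbf G^k$ in case (a) and on $\mathbf G$ in case (b). We will arrange that

$$\int_{t_p}^{t_{p+1}}\|\nabla_\eta(\hat x-z)\|^2dt\le2J_p, \tag{8}$$

$$\mathsf E\big[J_p+\varepsilon^{-2}\|\nu[p]\|^2\big]\le c\,\mathsf E\big[\varepsilon^2\|s[p]\|^2+\Gamma^2W_p^2\big]. \tag{9}$$

In case (a), use one slot per round. If $\eta$ jumps during the period, all nodes stop their pulses at once and skip the correction, so that $z_i[p+1]=e^{Ah}z_i[p]$. We then define $\nu[p]=0$. The cost of an interrupted protocol is at most that of its completion with zero noise. Thus (8) holds, and (9) follows from (6).

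In case (b), (8) holds because $\mathbf G^\eta$ is a subgraph of $\mathbf G$. Each round of the protocol is now simulated by a block of slots. In the first slot the nodes emit the vector $X$ prescribed for the round. Node $i$ records $b_{ij}$, the value received from $j$ minus $X_i$, or $b_{ij}=0$ if it receives nothing.

Next, the ordered pairs $(i,j)$ adjacent in $\mathbf G$ are treated one at a time. Node $i$ sets $\sigma=0$. For each path from $i$ to $j$ in $\mathbf G$ of length at most $\Delta$, in a fixed order, the following is done.

1. A token with initial value $-\sigma$ travels along the path to $j$ and back, one hop per slot. Only its holder emits.
2. On the outward trip, each node $l$ adds $b_{ll'}$ before passing the token to the next node $l'$.
3. A node which receives nothing when the token is due takes its value to be zero.
4. Node $i$ adds the returned token to $\sigma$.

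Finally node $i$ uses $X_i+\sigma$ as the value received from $j$. The simulated round thus has the noise $\tilde w_{ij}=\sigma-(X_j-X_i)$.

Suppose there is no noise and no jump in the block. A broken path returns zero, and a working path makes $\sigma=X_j-X_i$. At least one path works, so $\tilde w=0$.

In general, each token is a linear combination of nearby values $b_{ll'}$ and of the noises in the slots of its pair $(i,j)$. The number of terms and their coefficients are bounded by $c$, and each $b_{ll'}$ enters at most $c$ tokens. By linearity, for each path of $\eta$,

$$\text{cost of the block}\le c\big(\mathcal E(X)+\|w\|^2\big),\qquad\|\tilde w\|^2\le c\big(\|w\|^2+\chi\,\mathcal E(X)\big).$$

Here $w$ is the noise in the block and $\chi$ indicates a jump in it. The vector $X$ is determined before the block starts, so $\mathsf E[\chi\mathcal E(X)]\le qh\,\mathsf E\mathcal E(X)$.

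Let $\tilde J$ be the cost of the simulated protocol. It has finite expectation, being a sum of squares of finitely many square-integrable variables. By (6),

$$\mathsf E\big[\tilde J+\varepsilon^{-2}\|\nu[p]\|^2\big]\le\varepsilon^2\mathsf E\|s[p]\|^2+c\Gamma^2\big(\mathsf EW_p^2+qh\,\mathsf E\tilde J\big).$$

Choose $h$ so that $c\Gamma^2qh\le1/2$. Since $J_p\le c(\tilde J+W_p^2)$, inequality (9) follows.

*Step 3: disagreement of the predictions.* Put $Z_p=\|\nabla_{\eta(t_p)}z[p]\|$. For a sequence $f$, let $\langle f\rangle^2=\sum_{p\le\bar p}\mathsf E\|f_p\|^2$, with an arbitrary finite horizon $\bar p$. For later use we allow any initial values $z_i[0]$.

We have $m=\nabla_kz[p]+\omega$, where $\|\omega\|\le3h^{-1/2}W_p+\chi_pZ_p$. The vector $\nabla_k(\delta-z[p])$ is the orthogonal projection of $\omega$ onto the range of $\nabla_k$. Hence, whenever (7) is applied,

$$\|\nabla_kz[p+1]\|\le2\|\omega\|+K_0\|\nu[p]\| .$$

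By connectivity, $\|\nabla_lf\|\le K_0\|\nabla_kf\|$ for all $k,l,f$. In case (b) this holds with $c$ in place of $K_0$, because each edge has a detour of length at most $\Delta$ and at most $c$ detours share an edge. In case (a), either $\eta(t_{p+1})=k$ and (7) is applied, or $\chi_p=1$ and the correction is skipped. In both cases, therefore,

$$Z_{p+1}\le ch^{-1/2}W_p+K_0\big(\chi_pZ_p+\|\nu[p]\|\big).$$

Also, $\|\nabla_{\eta(t)}z(t)\|\le(2+K_0\chi_p)Z_p$ during the period. Note that $\langle\chi Z\rangle^2\le qh\langle Z\rangle^2$, and choose $h$ so that $K_0^2qh\le1/4$. Then

$$\langle Z\rangle\le2Z_0+ch^{-1/2}W+K\langle\nu\rangle,\qquad\mathsf E\int_0^{t_{\bar p+1}}\|\nabla_\eta z\|^2dt\le ch\langle Z\rangle^2. \tag{10}$$

*Step 4: the error at node 1.* Put $e[p]=x(t_p)-z_1[p]$ and

$$\Xi^2=\|e[0]\|^2+Z_0^2+\|\xi\|_2^2+\sum_i\|\xi_i\|_2^2 .$$

Since $\delta_1=0$, we have $e[p+1]=\Theta_pe[p]+r[p]$, where $\langle r\rangle\le K(\Xi+\langle Z\rangle+\langle\nu\rangle)$ and

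$$\Theta_p=e^{Ah}-2\int_{t_p}^{t_p+h/2}L^kC^{\eta(t)}e^{A(t-t_p)}dt .$$

If the correction is skipped, $\Theta_p=e^{Ah}$. In either case,

$$\Theta_p=I+h(A-L^kC^k)+\chi_pO(h)+O(h^2).$$

It follows that $\mathsf E[\Theta_p'Y^{\eta(t_{p+1})}\Theta_p\mid\mathcal F_{t_p}]$ equals $Y^k$, plus $h$ times the left side of (2), plus $O(h^2)$. For small $h$ this is at most $\theta^2Y^k$ for some $\theta<1$.

None of our conditions on $h$ involves $\varepsilon$, and we now fix $h$. The triangle inequality in the norm $(\mathsf E\,e'Y^\eta e)^{1/2}$ gives $\langle e\rangle\le K(\|e[0]\|+\langle r\rangle)$. Together with (10) and the definition of $s$, this yields

$$\langle e\rangle+\langle Z\rangle+\langle s\rangle\le K\big(\Xi+W+\langle\nu\rangle\big). \tag{11}$$

*Step 5: performance and convergence.* Sum (9) over $p$ and insert (11). For all sufficiently small $\varepsilon$,

$$\sum_{p\le\bar p}\mathsf EJ_p+\tfrac12\varepsilon^{-2}\langle\nu\rangle^2\le K\varepsilon^2\Xi^2+c\Gamma^2W^2. \tag{12}$$

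The constants do not depend on $\bar p$, so we let $\bar p\to\infty$. For our initialization $Z_0=0$ and $e[0]=x_0$. For small $\varepsilon$, (8), (10) and (12) then give

$$\mathsf E\int_0^\infty\|\nabla_\eta\hat x\|^2dt\le c\Gamma^2W^2+K\varepsilon^2\Xi^2. \tag{13}$$

Fixing $\varepsilon$ small enough proves (4) with $P=I$ and $\gamma^2=c\Gamma^2$.

The pulses are bounded, and their amplitudes are bounded linear functions of $s[p]$ and the noise. Hence the supremum of $\|x-\hat x_i\|^2$ over period $p$ is at most a constant times the sum of $\|e[p]\|^2$, $Z_p^2$ and the disturbance energy in that period. By (11) and (12), these suprema have summable expectations. This proves both parts of (iii).

Without disturbances, the variables $e[p]$, $(z_i[p]-z_1[p])_i$ and $\eta(t_p)$ form a homogeneous Markov process. Let

$$S_p=\sum_{p'\ge p}\mathsf E\big(\|e[p']\|^2+Z_{p'}^2\big).$$

Applying (11) and (12) from time $t_p$ gives $S_p\le K(S_p-S_{p+1})$. So $S_p$ decays geometrically, which proves (i). $\Box$

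**Remark 1.** The links in [1] have the form $v_{ij}=H_{ij}\hat x_j+G_{ij}w_{ij}$. If each $H_{ij}$ has a left inverse $H_{ij}^+$, they reduce to (1). By (13), Theorem 2 then holds with the levels multiplied by $\max_{i,j}\|H_{ij}^+G_{ij}\|$. The example in [1] has $H_{ij}=I$.

**Remark 2.** Theorem 2 concerns what is attainable. The number of slots per period is very large, and the numerical constants have not been optimized. The gain from the disturbances to the estimation error is finite, but we claim no bound on it in terms of $N$.

## 5 Requirements on the filters and the communication graph

In this section the graph is fixed and the plant is $\dot x=\alpha x+\xi$, with $\alpha>0$. One node measures $y=x+\xi_1$, and the others have no sensors. The proofs use only trajectories with $\xi=\xi_1=0$. By causality, (4) also holds on every finite interval, since the noise can be truncated.

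**Theorem 3.** *Suppose an observer network for this plant attains the level $\gamma$.*

*(a) If $\mathbf G$ is a connected cubic graph of girth $g$, then $\gamma\ge\sqrt{g-2}/6$. If the observer network is linear, then $\gamma\ge g/(6\pi)$.*

*(b) If $\mathbf G$ is a ring, the filters are finite-dimensional, linear and time-invariant, and their interconnection is internally stable, then $\gamma\ge((N/2)^{1/3}-1)/\pi$.*

*(c) If one-way links are allowed, then for each $m\ge1$ there is a directed graph with $3m+1$ nodes on which $\gamma\ge m/\sqrt6$. Each of its nodes has at most three links and is reachable from the sensor.*

*Proof.* (a) Let $\mathbf T$ be the infinite cubic tree which covers $\mathbf G$, and let $o\in\mathbf T$ lie above the sensing node. Place at each vertex of $\mathbf T$ a copy of the filter below it, and use noiseless links. Give $o$ the measurement $e^{\alpha t}$, and give all other copies of the sensing node the measurement zero. By (3) and Picard iteration in $L_\infty([0,T];\ell_2(\mathbf T))$, this system has a unique solution $(f_v)$. In particular, the numbers $F_v=\int_0^Tf_v^2\,dt$ have a finite sum.

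Put $R=\lceil g/2\rceil-1$. The covering map is injective on balls of radius $R$. Let $\psi$ be a function on $\mathbf T$ whose support, together with the neighbours of the support, lies in such a ball. If the filters are nonlinear, assume that $\psi$ takes only the values 0 and 1.

Transfer the signals $\psi_vf_v$ from the ball to $\mathbf G$, and extend them by zero. The result is the trajectory of the original network for $x_0=\psi_o$ and the noises

$$w_{vv'}=(\psi_v-\psi_{v'})f_{v'}$$

on the edges which meet the support, with no noise elsewhere. Indeed, the node below a vertex $v$ of the support then sees exactly $\psi_v$ times the inputs of $v$. Every other node sees zero inputs.

On the cubic tree, $2\mathcal E(\varphi)\ge\beta\|\varphi\|^2$, where $\beta=6-4\sqrt2>1/3$. To see this, orient $\mathbf T$ towards an end, so that each vertex $v$ has one parent $\bar v$ and two children. Then sum the inequalities $2|\varphi_v\varphi_{\bar v}|\le\sqrt2\varphi_v^2+\varphi_{\bar v}^2/\sqrt2$. Thus (4) gives

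$$\beta\sum_v\psi_v^2F_v\le\gamma^2\Big(NP\psi_o^2+\sum_v\sum_{v'\sim v}(\psi_v-\psi_{v'})^2F_{v'}\Big). \tag{14}$$

Take a nonzero sequence $\vartheta$ supported on $\{0,\dots,R-1\}$. For each $u\in\mathbf T$, define $\psi_v=\vartheta_r$ if $v$ lies $r\ge0$ generations below $u$, and $\psi_v=0$ otherwise. Sum (14) over $u$. Each vertex has exactly one ancestor in each generation, so

$$(\beta-3\kappa\gamma^2)\sum_vF_v\le\gamma^2NP,\qquad\kappa\triangleq\frac{\sum_{r\in\mathbf Z}(\vartheta_r-\vartheta_{r-1})^2}{\sum_r\vartheta_r^2}.$$

Suppose $9\kappa\gamma^2\le1$. Letting $T\to\infty$ shows that every $f_v$ lies in $L_2[0,\infty)$. Now transfer the signals with $\psi$ equal to the indicator of $o$. This gives a trajectory on $\mathbf G$ with $x=e^{\alpha t}$ in which all noises and all estimates lie in $L_2$. That contradicts Definition 2(iii). Hence $\gamma>1/(3\sqrt\kappa)$.

The choice $\vartheta_r=1$ gives $\kappa=2/R$. For linear filters we may take $\vartheta_r=\sin\frac{\pi(r+1)}{R+1}$, which gives $\kappa\le\pi^2/(R+1)^2$. Since $R+1\ge g/2$, both bounds follow.

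(b) Number the nodes $0,\dots,N-1$ around the ring, with the sensor at 0. Write filter $i$ as $\dot\zeta_i=A_i\zeta_i+B_iu_i$, $\hat x_i=R_i\zeta_i$. Let $\mathcal B_i$ be the space of pairs $(u,f)$ such that $(\alpha I-A_i)\zeta=B_iu$ and $f=R_i\zeta$ for some $\zeta$. These are the amplitudes of its trajectories proportional to $e^{\alpha t}$.

A solution with $\zeta\ne0$ and $u=f=0$ would contradict internal stability. Hence $\dim\mathcal B_i\ge\dim u$. Convergence to $x=e^{\alpha t}$ implies $\mathbf 1\in\mathcal B_i$. Therefore, for $i\ne0$, the space $\mathcal B_i$ contains a hyperplane

$$\beta_i^-(v_{i,i-1}-f_i)+\beta_i^+(v_{i,i+1}-f_i)=0,\qquad(\beta_i^-)^2+(\beta_i^+)^2=1 .$$

At node 0 there is an additional term $\beta^0(y-f_0)$. We have $\beta^0\ne0$, since otherwise $f=\mathbf 1$, $y=0$ would be an unstable mode.

Define an $(N-1)\times N$ matrix $Q$ by $(Qz)_i=\beta_i^+z_{i+1}-\beta_i^-z_i$. Given $z\perp\mathbf 1$, choose $f$ with $f_i-f_{i-1}=z_i$ and $f_N=f_0$. Add a constant to $f$ so that the equation at node 0 holds with $y=0$ and no noise. The equation at node $i\ne0$ holds with the noise amplitudes $-(Qz)_i(\beta_i^-,\beta_i^+)$.

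The transfer matrix from link noise to disagreement has norm at most $\gamma$ throughout the right half-plane, in particular at $\alpha$. Thus

$$\|z\|\le\gamma\|Qz\|\qquad\text{for all }z\perp\mathbf 1. \tag{15}$$

It follows that $\ker Q$ is spanned by a unit vector $r$ with $\mathbf 1'r\ne0$, and that the nonzero singular values of $Q$ are at least $1/\gamma$.

Put $\bar\imath=\sum_iir_i^2$ and $\tilde r_i=(i-\bar\imath)r_i$. Then $\tilde r\perp r$ and $(Q\tilde r)_i=\beta_i^+r_{i+1}$, so $\|\tilde r\|\le\gamma$. By the Cauchy–Schwarz inequality,

$$(\mathbf 1'r)^2\le2\gamma^2\sum_{i\in\mathbf Z}\frac1{\gamma^2+(i-\bar\imath)^2}\le2(1+\pi\gamma).$$

Now apply (15) to $z=\mathbf 1-Nr/(\mathbf 1'r)$. Here $\|z\|^2=N^2/(\mathbf 1'r)^2-N$ and $\|Qz\|^2\le2N$. We obtain

$$N\le2(1+\pi\gamma)(1+2\gamma^2)\le2(1+\pi\gamma)^3 .$$

(c) Take two directed paths $a_0\to a_1\to\dots\to a_m$ and $a_0\to b_1\to\dots\to b_m$, with the sensor at $a_0$. For each $r=1,\dots,m$, add a node which listens to $a_r$ and $b_r$.

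Let $\hat x^{(r)}$ be the noiseless trajectory for $x_0=r$. Set $x_0=0$, and put the noise $\hat x^{(r)}_{a_{r-1}}-\hat x^{(r-1)}_{a_{r-1}}$ on the link into $a_r$. By induction $\hat x_{a_r}=\hat x^{(r)}_{a_r}$, while $\hat x_{b_r}=0$.

Up to terms in $L_2$, each of the $m$ noises equals $e^{\alpha t}$, and $\hat x_{a_r}=re^{\alpha t}$. The two links into the $r$th added node carry a squared disagreement of at least $\hat x_{a_r}^2/2$. Applying (4) on $[0,T]$ and letting $T\to\infty$ gives $m\gamma^2\ge\frac12\sum_rr^2\ge m^3/6$. $\Box$

For a given problem, call the infimum of the levels attained by linear observer networks its *optimal linear level*. Let $\gamma_d(N)$ be the supremum of this level over all fixed connected undirected graphs with at most $N$ nodes and degrees at most $d$, and over all plants and sensors satisfying Assumption 2.

**Corollary 2.** *For $d\ge3$ and $N\ge16$,*

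$$\frac{\log_2N-2}{6\pi}\le\gamma_d(N)\le c\sqrt d\log N,$$

*where $c$ is an absolute constant.*

*Proof.* By the theorem of Erdős and Sachs [19], for every $g\ge3$ there is a connected cubic graph of girth at least $g$ with at most $2^{g+1}$ nodes. Take $g=\lfloor\log_2N\rfloor-1$ and apply Theorem 3(a). The upper bound is Theorem 2(a). $\Box$

On the same graphs, every observer network of Definition 1, linear or not, has level at least of order $\sqrt{\log N}$.

## 6 Example

Let $\mathbf G$ be the $m\times m$ torus, with $m\ge4$ and $N=m^2$. Allow every failure pattern in which each failed link lies on a unit square whose other three links work. Let any Markov chain move between these patterns, for instance one in which congestion spreads from link to link. Suppose one permanent sensor makes the plant detectable.

The number of global states is exponential in $N$, and so is the number of LMIs in [1]. On the other hand, Theorem 2(b) applies with $d=4$ and $\Delta=3$. A local observer network therefore attains the level $c\log N$, with one constant $c$ for all such plants and chains.

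For comparison, take a fixed ring and the plant of Section 5. The observers of [1] are then time-invariant. By Theorem 3(b), their level is at least of order $N^{1/3}$ for every stabilizing choice of gains, and raising the order of the filters does not remove this bound. Periodic filters attain $O(\log N)$. Our constants are large, so this comparison is asymptotic.

## 7 Conclusions

For fixed connected two-way networks of bounded degree which exchange full estimates, the worst-case optimal level of $H_\infty$ consensus among linear observers has order $\log N$. The same order is attainable under Markovian switching between connected graphs if the network state is broadcast, and with local information if failed links have bounded detours. Time-invariant filters or one-way links can make the level polynomial in $N$.

We have not determined whether local information suffices without the detour condition. We also do not know whether nonlinear observers can reach the order $\sqrt{\log N}$, or how much memory and bandwidth a logarithmic level requires.

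## 8 Appendix: Proof of Theorem 1

**Lemma 1.** *(i) Adjacent nodes are joined by a $(\sqrt d/\Gamma)$-channel in each direction.*

*(ii) If $2m\rho\le1$, then $m$ consecutive $\rho$-channels yield a $2m\rho$-channel.*

*Proof.* (i) The sender emits $s/\Gamma$ and all other nodes emit zero. The receiver multiplies what it hears by $\Gamma$.

(ii) Let $s_r$ and $\nu_r$ be the input and the error of the $r$th channel. Then

$$\sum_rs_r^2\le2ms^2+2m^2\sum_r\nu_r^2,\qquad\nu^2\le m\sum_r\nu_r^2 .$$

Add the channel inequalities and use $2m^2\rho^2\le1/2$. This gives

$$J+\nu^2/(2m)\le2m\rho^2s^2+\Gamma^2\|w\|^2 .$$

Now use the concatenation at scale $\sqrt{2m}$. $\Box$

Let $\mathbf B$ be a connected set of nodes containing $a$ and $b\ne a$. Functions on $\mathbf B$ are extended by zero to $\mathbf V$. For a positive function $\phi$ on $\mathbf B$, define

$$(Df)_{ij}=\sqrt{\phi_i\phi_j}\,\Big(\frac{f_j}{\phi_j}-\frac{f_i}{\phi_i}\Big)$$

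on the edges inside $\mathbf B$, each taken with one orientation. We call $\phi$ a *carrier* for $a,b$ on $\mathbf B$ if

$$|f_b/\phi_b-f_a/\phi_a|\le\|Df\|\qquad\text{for all }f. \tag{16}$$

This condition is symmetric in $a$ and $b$. Note that $D\phi=0$, and that $D$ does not change when $\phi$ is multiplied by a positive constant.

The next lemma is the central step. The quality of the channel it produces depends only on the carrier, and the noise gain is still $\Gamma$.

**Lemma 2.** *Suppose every ordered pair of nodes of $\mathbf B$ is joined by a $\frac19$-channel, and let $\phi$ be a carrier for $a,b$ on $\mathbf B$. Then there is a $\rho$-channel from $a$ to $b$ for every $\rho>7\mathcal E(\phi)^{1/2}/\Gamma$.*

*Proof.* Orient each edge meeting $\mathbf B$ as $(i,j)$ with $i\in\mathbf B$, choosing $\phi_i\le\phi_j$ if both ends are in $\mathbf B$. On these edges put $(\nabla f)_{ij}=f_j-f_i$, so that $\|\nabla f\|^2=\mathcal E(f)$.

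Let $\kappa=\Gamma/4$, and for $f\in\mathbf R^{\mathbf B}$ define

$$\mathcal Cf=(\kappa f_a/\phi_a,\ \kappa Df,\ \nabla f).$$

This map is injective because $\mathbf B$ is connected. Write its polar decomposition as $\mathcal C=US$, where $U'U=I$ and $S=S'>0$. Put $\epsilon=1/\|S\|$.

Fix an integer $T$ and let $\sigma=s/\sqrt T$. The protocol steers a vector $X^t\in\mathbf R^{\mathbf B}$ towards $\sigma\phi$. Put $Y^t=X^t-\sigma\phi$, start from $X^1=0$, and perform the following for $t=1,\dots,T$.

1. The nodes emit $X^t$. For each oriented edge $(i,j)$, node $i$ evaluates $(\kappa DX^t)_{ij}$, where defined, and $(\nabla X^t)_{ij}$, using the received value in place of $X_j^t$. The results form a vector
$$r^t=(0,\ \kappa DX^t,\ \nabla X^t)+\omega^t .$$
By the choice of orientation, $\|\omega^t\|^2\le(\kappa^2+1)\|w_0^t\|^2$, where $w_0^t$ is the noise of this round.

2. These results are sent to $a$ over $\frac19$-channels at scale 3, with error $\nu_1^t$. Node $a$ knows $\sigma$. It subtracts $\sigma\nabla\phi$ from the last block and fills in the first entry $\kappa Y_a^t/\phi_a$. It thus obtains $\mathcal CY^t+\omega^t+\nu_1^t$.

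3. Node $a$ multiplies this vector by $U'$, which gives
$$u^t=SY^t+U'(\omega^t+\nu_1^t).$$
It sends $u_i^t$ to each $i\in\mathbf B$ over $\frac19$-channels at scale 3, with error $\nu_2^t$. The nodes set $X^{t+1}=X^t-\epsilon(u^t+\nu_2^t)$.

Node $b$ outputs $T^{-1/2}\sum_tX_b^t/\phi_b$. Its error is $\nu=T^{-1/2}\sum_tY_b^t/\phi_b$.

Put $y^t=SY^t$ and $\zeta^t=U'(\omega^t+\nu_1^t)+\nu_2^t$. Then $\|y^t\|=\|\mathcal CY^t\|$ and $Y^{t+1}=Y^t-\epsilon(y^t+\zeta^t)$. Since $\epsilon S\le I$, the storage function $V_t=(Y^t)'SY^t/\epsilon$ satisfies

$$V_{t+1}-V_t\le-2(y^t)'(y^t+\zeta^t)+\|y^t+\zeta^t\|^2=\|\zeta^t\|^2-\|y^t\|^2 .$$

From now on, squared norms include summation over $t$. Let

$$Z=V_1+\|\omega\|^2+\|\nu_1\|^2+\|\nu_2\|^2 .$$

The storage inequality gives $\|y\|^2\le3Z$. Since $r^t=(0,\kappa DY^t,\nabla Y^t+\sigma\nabla\phi)+\omega^t$, it follows that

$$\|r\|^2\le12Z+3\mathcal E(\phi)s^2,\qquad\|u\|^2\le12Z .$$

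The cost $J_0$ of the rounds in item 1 is at most $2\mathcal E(\phi)s^2+2\|\nabla Y\|^2$. By (16), $\nu^2\le2\|Y_a/\phi_a\|^2+2\|DY\|^2$. Hence

$$J_0+\kappa^2\nu^2\le2\mathcal E(\phi)s^2+2\|y\|^2\le2\mathcal E(\phi)s^2+6Z. \tag{17}$$

Let $J_1$ and $w_1$ be the cost and the noise of the channels in items 2 and 3. By (5),

$$\begin{aligned}J_1+9\big(\|\nu_1\|^2+\|\nu_2\|^2\big)&\le\tfrac19\big(\|r\|^2+\|u\|^2\big)+\Gamma^2\|w_1\|^2\\&\le\tfrac13\mathcal E(\phi)s^2+3Z+\Gamma^2\|w_1\|^2 .\end{aligned} \tag{18}$$

When (17) and (18) are added, the terms in $\nu_1$ and $\nu_2$ cancel. Also $9(\kappa^2+1)\le\Gamma^2$, and $w_0$, $w_1$ belong to different rounds. Therefore

$$J+\kappa^2\nu^2\le\tfrac73\mathcal E(\phi)s^2+9V_1+\Gamma^2\|w\|^2,\qquad V_1=\frac{\phi'S\phi}{\epsilon T}s^2 .$$

Use this protocol at scale $1/\kappa$ and take $T$ large. The claim follows because $16\cdot7/3<49$. $\Box$

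**Lemma 3.** *Let $0<\mu\le d$, and let $\mathcal G=(\mathcal L_{\mathbf B}+\mu I)^{-1}$, where $\mathcal L_{\mathbf B}$ is the principal submatrix of $\mathcal L$ indexed by $\mathbf B$. Put*

$$\ell=\tfrac12\log\big(\mathcal G_{aa}\mathcal G_{bb}/\mathcal G_{ab}^2\big).$$

*Then there is a carrier $\phi$ for $a,b$ on $\mathbf B$ with $\mathcal E(\phi)\le3d\ell(1+\ell/2)$.*

*Proof.* Let $p$ and $q$ be the columns of $\mathcal G$ indexed by $a$ and $b$. They are positive on $\mathbf B$. Put $\varphi_i=(p_iq_i/\mathcal G_{ab})^{1/2}$. On the edges inside $\mathbf B$, define

$$\delta_{ij}=\tfrac12\log\frac{p_iq_j}{q_ip_j},\qquad\theta_{ij}=\frac{p_iq_j-q_ip_j}{\mathcal G_{ab}}=2\varphi_i\varphi_j\sinh\delta_{ij}.$$

We have $\sum_j\theta_{ij}=(q_i(\mathcal Lp)_i-p_i(\mathcal Lq)_i)/\mathcal G_{ab}$. This equals 1 at $a$, $-1$ at $b$, and 0 elsewhere. So $\theta$ is a unit flow from $a$ to $b$, and for every $f$,

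$$\sum_{\{i,j\}}\theta_{ij}(f_j-f_i)=f_b-f_a. \tag{19}$$

Taking $f=\frac12\log(q/p)$ gives $\sum\theta_{ij}\delta_{ij}=\ell$. Every term of this sum is nonnegative.

On an edge inside $\mathbf B$,

$$(\varphi_i-\varphi_j)^2-\frac{(p_i-p_j)(q_i-q_j)}{\mathcal G_{ab}}=\theta_{ij}\tanh\frac{\delta_{ij}}2\le\frac{\theta_{ij}\delta_{ij}}2 .$$

On all other edges the left side is zero. Since $p'\mathcal Lq=\mathcal G_{ab}-\mu p'q\le\mathcal G_{ab}$, we obtain $\mathcal E(\varphi)\le1+\ell/2$.

The equations for $p$ and $q$ give $p_j\le2dp_i$ and $q_j\le2dq_i$ for adjacent $i,j\in\mathbf B$. Hence $e^{|\delta_{ij}|}\le2d$. Using $|\sinh\delta|\le|\delta|\cosh\delta$, we find

$$\sum\frac{\theta_{ij}^2}{\varphi_i\varphi_j}=\sum2\theta_{ij}\sinh\delta_{ij}\le3d\ell .$$

Apply (19) to $f/\varphi$ and use the Cauchy–Schwarz inequality. This gives $|f_b/\varphi_b-f_a/\varphi_a|\le\sqrt{3d\ell}\,\|Df\|$. Thus $\phi=\sqrt{3d\ell}\,\varphi$ is the required carrier. $\Box$

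**Proof of Theorem 1.** Consider the continuous-time random walk with generator $-\mathcal L$. Let $\tau_b$ be its hitting time of $b$, and put

$$F_\mu(a,b)=\mathsf E_ae^{-\mu\tau_b}.$$

Call the pair $(a,b)$ *$\mu$-close* if $F_\mu(a,b)\ge N^{-2}$. Let $\rho_0=1/500$. We prove the following claim successively for $\mu=d,d/2,d/4,\dots$, stopping at the first value with $\mu\le N^{-2}$.

*Claim.* The nodes of every $\mu$-close pair are joined by $\rho_0$-channels in both directions.

*The case $\mu=d$.* Each holding time of the walk has Laplace transform at most $1/2$ at $d$. Hence $F_d(a,b)\le2^{-\mathrm{dist}(a,b)}$, and $d$-close nodes are at distance at most $3\log N$. The claim follows from Lemma 1, since $6\sqrt d\log N/\Gamma<\rho_0$.

*The induction step.* Assume the claim for $2\mu$, and note that $\mu>N^{-2}/2$. Let $(a,b)$ be $\mu$-close, with $a\ne b$. Let $\mathbf B$ be the connected component of $a$ in the set $\{z:F_\mu(a,z)\ge N^{-4}\}$.

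We first construct channels within $\mathbf B$. Suppose a pair $(y,z)$ is not $2\mu$-close. Stop the walk from $y$ when it first leaves the set $\{v:(y,v)\text{ is }2\mu\text{-close}\}$. The strong Markov property gives

$$F_{2\mu}(y,z)\le\sum_vF_{2\mu}(y,v)F_{2\mu}(v,z)\le N^{-1}\max_vF_{2\mu}(v,z),$$

where $v$ ranges over the nodes outside this set and adjacent to it. So one $2\mu$-close pair and one edge lead from $y$ to a node $v$ with $F_{2\mu}(v,z)\ge NF_{2\mu}(y,z)$.

For $z\in\mathbf B$, Jensen's inequality gives $F_{2\mu}(a,z)\ge F_\mu(a,z)^2\ge N^{-8}$. After at most six such moves from $a$, we reach a node $v$ for which $(v,z)$ is $2\mu$-close. Thus $a$ and $z$ are linked by at most 13 two-way $\rho_0$-channels, and any two nodes of $\mathbf B$ by at most 26. Since $52\rho_0<1/9$, Lemma 1 gives the channels required in Lemma 2.

Next we find a carrier. The walk from $a$ can leave $\mathbf B$ only by moving to a node $v$ with $F_\mu(a,v)<N^{-4}$. Therefore

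$$\mathsf E_a\big[e^{-\mu\tau_b};\ \tau_b<\text{exit time from }\mathbf B\big]\ge N^{-2}-N^{-3}\ge N^{-3}.$$

In particular $b\in\mathbf B$. In the notation of Lemma 3, the left side equals $\mathcal G_{ab}/\mathcal G_{bb}$. Moreover, $\mathcal G_{aa}\le1/\mu\le2N^2$ and $\mathcal G_{bb}\ge1/(2d)$, so $\mathcal G_{aa}/\mathcal G_{bb}\le N^5$. It follows that $\ell\le\frac{11}2\log N$.

Lemma 3 now gives a carrier with $\mathcal E(\phi)\le81d\log^2N$. Since $63/32000<\rho_0$, Lemma 2 yields $\rho_0$-channels from $a$ to $b$ and from $b$ to $a$. This proves the claim.

*Conclusion.* The function $f(a)=\mathsf E_a\tau_b$ satisfies $f(b)=0$, and $\mathcal Lf=1$ away from $b$. Hence

$$(\max f)^2\le N\mathcal E(f)=N\sum_af(a)\le N^2\max f,$$

and so $\max f\le N^2$. For $\mu\le N^{-2}$, Jensen's inequality then gives $F_\mu(a,b)\ge e^{-1}\ge N^{-2}$. By the claim, all ordered pairs of nodes are joined by $\rho_0$-channels.

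Finally, apply Lemma 2 with $\mathbf B=\mathbf V$ and the constant function $\phi=\sqrt N\,\mathbf 1$. This function is a carrier, by the Cauchy–Schwarz inequality along a path from $a$ to $b$. Since $\mathcal E(\phi)=0$, we obtain a $\rho$-channel for every $\rho>0$. $\Box$
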